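\documentclass[letterpaper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf R}
\newcommand{\Cx}{\mathbf C}
\newcommand{\Uk}{\mathcal U_{\mathrm{ad},h,\tau}}
\newcommand{\Def}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\newcommand{\ipt}[2]{\langle #1,#2\rangle_{h,\tau}}
\newcommand{\normh}[1]{\lVert #1\rVert_h}
\newcommand{\normt}[1]{\lVert #1\rVert_{h,\tau}}
\newcommand{\normi}[1]{\lVert #1\rVert_\infty}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Proof of the Uniform Quadrature Estimate\\
in Lotka--Volterra Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

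\begin{abstract}
Autran compared two ways of counting the catch in a positive scheme for a
harvested Lotka--Volterra system. In one space dimension, with positive
diffusivities and nonnegative $H^1$ initial data, he showed that the two costs,
their gradients and their Hessians differ by $O(\tau)$ for small time steps
$\tau$, uniformly in the spatial mesh and over bounded nonnegative controls. We
give a shorter proof that never differentiates the scheme. The discrete state is
a rational function of the control. One energy inequality keeps its poles out of
a complex disc whose radius does not depend on the grid, and Cauchy's estimate
then bounds all derivatives at once. Under the same assumptions on the data, the
result holds for every time step and for derivatives of every order.
\end{abstract}

{\small\textbf{Keywords:} reaction--diffusion, optimal harvesting, Patankar
scheme, harvest quadrature, reduced Hessian, Cauchy estimate.\par}

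\section{Introduction}
A predator density $v_1$ and a prey density $v_2$ on $(0,1)$, with no flux
through the endpoints, evolve under a fishing effort $0\le u\le U_{\max}$
according to
\[
\partial_tv_1-\mu_1\partial_x^2v_1=v_1(-m+\alpha v_2),\qquad
\partial_tv_2-\mu_2\partial_x^2v_2=v_2(r-\beta v_1-qu).
\]
The catch $q\int uv_2$ earns a reward. Once time is discretized, the prey density
in this integral can be read at the start of each step (the \emph{old-state
rule}) or at its end (the \emph{flux rule}).

Autran \cite{Autran} studied this choice for a positive scheme of Patankar type
\cite{Burchard}. His examples show that the old-state rule can create local
minima on coarse time grids. His main estimate \cite[Theorem~7.1]{Autran} limits
the effect: for small time steps $\tau$, the two reduced costs are $O(\tau)$
apart in $C^2$, uniformly in the spatial mesh.\footnote{Numbering and comparisons
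refer to the version of \cite{Autran} in which this estimate is proved in
Appendix~G.1. In another version it is Theorem~4.2.} The proof derives the
equations for the first and second variations of the state, estimates each of
them, and inserts the results into the derivatives of the cost difference.

We estimate only the \emph{value} of the cost difference, but we do so at complex
controls. Fix an admissible control $u$ and a unit direction $a$. The state at
the control $u+za$ is a rational function of $z\in\Cx$. As long as it lies within
distance one of the state at $u$, an energy inequality shows that it lies within
distance $\Gamma|z|$, where $\Gamma$ does not depend on the grid. It therefore
cannot leave that neighborhood while $|z|\le1/(2\Gamma)$. On this disc the cost
difference is holomorphic and $O(\tau)$, and so its derivatives at the center are
$O(\tau)$ too.

This proves Autran's theorem in full. It also removes the restriction on $\tau$
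and covers all higher derivatives (Theorem~\ref{th:main}). The complete argument
is in Appendices~\ref{app:bounds} and~\ref{app:main}, and it uses no result of
\cite{Autran}. The maximum principle, the energy test and the Sobolev inequality
below are standard and also appear there. Estimating derivatives through a
holomorphic extension is a classical device \cite{FoiasTemam,CohenDeVore}.
Section~\ref{sec:related} gives the details of these debts.

\section{The state scheme and the two discrete objectives}
Fix $T,U_{\max},\mu_1,\mu_2,m,r,\alpha,\beta,q,\lambda>0$ and
$\gamma_1,\gamma_2,\eta\ge0$. For integers $M,N\ge1$, put $h\coloneqq1/M$ and
$\tau\coloneqq T/N$. Products and inequalities between nodal vectors are
componentwise, and $\normi\cdot$ is the largest modulus of an entry of an array.

\subsection{Spatial operator and norms}
For $y\in\Cx^{M+1}$, the \emph{discrete Neumann Laplacian} is
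\[
(L_hy)_j\coloneqq h^{-2}(y_{j-1}-2y_j+y_{j+1}),\qquad 0\le j\le M,
\]
with $y_{-1}\coloneqq y_1$ and $y_{M+1}\coloneqq y_{M-1}$. Take the trapezoidal
weights $\omega_0=\omega_M=h/2$ and $\omega_j=h$ otherwise, and set
\[
\ip y{y'}\coloneqq\sum_{j=0}^M\omega_jy_j\overline{y'_j},\qquad
a_h(y,y')\coloneqq\frac1h\sum_{j=0}^{M-1}(y_{j+1}-y_j)\overline{(y'_{j+1}-y'_j)}.
\]
Summation by parts gives $\ip{-L_hy}{y'}=a_h(y,y')$. With
$\normh y^2\coloneqq\ip yy$ and $|y|_{1,h}^2\coloneqq a_h(y,y)$, we have
\begin{equation}\label{eq:sobolev}
\normh y\le\normi y\le\normh y+|y|_{1,h}.
\end{equation}
Indeed, the weights sum to one, so $\min_j|y_j|\le\normh y\le\normi y$. Any two
entries differ by at most $\sum_j|y_{j+1}-y_j|$, which is at most $|y|_{1,h}$ by
Cauchy--Schwarz.

For arrays indexed also by time, set
$\ipt ab\coloneqq\tau\sum_{n=0}^{N-1}\ip{a^n}{b^n}$, with norm $\normt\cdot$, and
write $D_\tau y^n\coloneqq(y^{n+1}-y^n)/\tau$. The admissible controls form the
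box $\Uk\coloneqq[0,U_{\max}]^{N(M+1)}$.

\subsection{Positive step}
For $0\le n<N$, the positive scheme of \cite{Autran} reads
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
D_\tau v_2^n-\mu_2L_hv_2^{n+1}+(\beta v_1^n+qu^n)\,v_2^{n+1}&=rv_2^n,\\
D_\tau v_1^n-\mu_1L_hv_1^{n+1}+m\,v_1^{n+1}&=\alpha v_1^nv_2^{n+1}.
\end{aligned}\right.
\end{equation}
We assume that, for some $V$ independent of the grid, the initial vectors satisfy
\begin{equation}\label{eq:data}
0\le v_1^0\le V,\qquad 0\le v_2^0\le V,\qquad |v_2^0|_{1,h}\le V.
\end{equation}
This follows from the hypothesis of \cite[Theorem~7.1]{Autran}, which bounds
$|v_1^0|_{1,h}$ as well. A constant is called \emph{uniform} if it depends only on
$V,T,U_{\max},\mu_1,\mu_2,m,r,\alpha,\beta,q$.

Each line of \eqref{eq:scheme} is a heat step with a nonnegative implicit loss.
We need two facts about such a step.

\begin{lemma}[One step]\label{lem:step}
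Let $\tau,\mu>0$, $0\le d\in\R^{M+1}$ and $y,f\in\Cx^{M+1}$. The equation
\begin{equation}\label{eq:step}
\frac{y^+-y}\tau-\mu L_hy^++d\,y^+=f
\end{equation}
has a unique solution $y^+$. If $y+\tau f$ is real with entries in $[0,c]$, then
so is $y^+$. In all cases,
\begin{equation}\label{eq:energy}
\tau\Bigl\lVert\frac{y^+-y}\tau\Bigr\rVert_h^2
+\mu|y^+|_{1,h}^2-\mu|y|_{1,h}^2\le\tau\normh{f-dy}^2.
\end{equation}
\end{lemma}

The loss term on the right of \eqref{eq:energy} contains the old value $y$. This
is why no step restriction will be needed.

\begin{lemma}[Real trajectories]\label{lem:real}
Assume \eqref{eq:data}. There is a uniform $K$ such that, for every $u\in\Uk$,
the scheme \eqref{eq:scheme} has a unique solution, and
\[
0\le v_i^n\le K\quad(i=1,2,\ 0\le n\le N),\qquad \normt{D_\tau v_2}\le K.
\]
The entries of $v$ are rational functions of $u$ whose denominators do not vanish
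on $\Uk$.
\end{lemma}

Appendix~\ref{app:bounds} proves both lemmas.

\subsection{Harvest quadrature}
Given real targets $v_i^{d,n}$ and $\zeta\in\{0,1\}$, the \emph{reduced cost} is
\begin{equation}\label{eq:cost}
j_\zeta(u)\coloneqq\frac\tau2\sum_{n=0}^{N-1}\sum_{i=1}^2
\gamma_i\normh{v_i^n-v_i^{d,n}}^2+\frac\lambda2\normt u^2
-\eta q\tau\sum_{n=0}^{N-1}\ip{u^n}{v_2^{n+\zeta}},
\end{equation}
where $v$ solves \eqref{eq:scheme}. Thus $j_0$ uses the old-state rule and $j_1$
the flux rule. By Lemma~\ref{lem:real}, both are smooth near $\Uk$. Their
\emph{weighted gradients} and \emph{Hessians} are defined by
\[
Dj_\zeta(u)[a]=\ipt{g_\zeta(u)}a,\qquad
D^2j_\zeta(u)[a,b]=\ipt{H_\zeta(u)a}b.
\]
Only the rewards differ, so the \emph{quadrature defect} is
\begin{equation}\label{eq:defect}
\Def(u)\coloneqq j_1(u)-j_0(u)=-\eta q\tau\,\ipt u{D_\tau v_2}.
\end{equation}

\section{Uniform derivative comparison}
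Operator norms below are induced by $\normt\cdot$.

\begin{theorem}[The quadrature estimate in one dimension]\label{th:main}
Assume \eqref{eq:data}. There are uniform constants $C_0,\rho>0$ such that, for
all $M,N\ge1$, $u\in\Uk$, $a\in\R^{N(M+1)}$ and $k\ge0$,
\begin{equation}\label{eq:all}
\bigl|D^k\Def(u)[a,\ldots,a]\bigr|\le\eta C_0\,k!\,\rho^{-k}\,\tau\,\normt a^k.
\end{equation}
In particular, with $C\coloneqq\eta C_0\max\{1,2\rho^{-2}\}$,
\begin{equation}\label{eq:C2}
|j_1(u)-j_0(u)|\le C\tau,\qquad
\normt{g_1(u)-g_0(u)}\le C\tau,\qquad
\lVert H_1(u)-H_0(u)\rVert\le C\tau.
\end{equation}
\end{theorem}

For $\tau$ below a threshold, \eqref{eq:C2} is \cite[Theorem~7.1]{Autran}. The
proof, in Appendix~\ref{app:theorem}, applies Cauchy's estimate on the following
disc.

Fix $u\in\Uk$ and a real direction $a$ with $\normt a=1$. Substitute $u+za$ into
the rational functions of Lemma~\ref{lem:real}, and call the result $v(z)$. Its
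entries are rational in $z\in\Cx$ and regular at $0$. The scheme is an identity
between rational functions. Hence, whenever $z$ is not a pole of any entry,
$v(z)$ solves \eqref{eq:scheme} with control $u+za$ and the given initial
vectors.

\begin{proposition}[A disc without poles]\label{prop:disc}
Assume \eqref{eq:data}. There is a uniform $\rho>0$ such that, for all $u$ and $a$
as above, $v(z)$ has no pole in $|z|\le\rho$ and satisfies there
\[
\normi{v(z)}\le K+1,\qquad \normt{D_\tau v_2(z)}\le K+1.
\]
\end{proposition}

See Appendix~\ref{app:disc}. The same disc gives the convexity statement of
\cite[Corollary~7.2]{Autran} for every time step, with a different threshold for
$\lambda$.

\begin{corollary}[Strong convexity for a large effort penalty]\label{cor:convex}
Assume \eqref{eq:data} and $\normt{v_i^d}\le V_d$ for $i=1,2$. There is a constant
$B$, independent of $M$, $N$ and $\lambda$, such that for $\lambda>B$ both $j_0$
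and $j_1$ are strongly convex on $\Uk$ with modulus $\lambda-B$. Each then has
exactly one minimizer on $\Uk$.
\end{corollary}

The proof is in Appendix~\ref{app:convex}.

\subsection{Relation to existing work}\label{sec:related}
The problem, the identity \eqref{eq:defect} and the estimate \eqref{eq:C2} for
small $\tau$ are due to Autran. His proof \cite[Appendix~G.1]{Autran} writes the
linearized scheme in block form and derives two energy estimates for it. The
first is in $L^2$ and requires a small step. The second is the usual heat
estimate, obtained by testing with the time difference. He applies these to the
tangent equation, bounds the products that force the second-variation equation,
applies them again, and differentiates the defect twice. This route also gives
explicit constants, which we do not track. We retain his maximum-principle bounds,
the test by the time difference and the inequality \eqref{eq:sobolev}. The $L^2$
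estimate, both variation equations and the formulas for the derivatives of the
defect are no longer needed.

Foias and Temam \cite{FoiasTemam} applied energy estimates to Galerkin
approximations in complex time to prove time analyticity for the Navier--Stokes
equations. Cohen and DeVore \cite{CohenDeVore} bound Taylor coefficients of
parametric solution maps through holomorphic extensions. Liu
\cite[Proposition~3.6]{Liu} uses a majorant series to obtain mesh-uniform
analyticity in small initial data for a Galerkin discretization of the
Korteweg--de Vries equation. The connectedness step in our proof is the standard
bootstrap principle \cite[Section~1.3]{Tao}. Our contribution is to apply these
ideas to the defect. In this setting the holomorphic extension needs no
construction, because the scheme is rational.

\section{Conclusion}
For the one-dimensional positive scheme with data satisfying \eqref{eq:data}, the
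gradient and Hessian comparisons follow from the bound on the cost difference,
once that bound is known on a complex disc of uniform radius. The radius comes
from a Lipschitz estimate for the state. That estimate passes from an $L^2$
perturbation of the control to a maximum-norm perturbation of the state by
\eqref{eq:sobolev}, so the proof is specific to one space dimension.

\begin{thebibliography}{9}
\bibitem{Autran}
A.~Autran, Quadrature-induced local minima in structure-preserving
Lotka--Volterra control, arXiv:2611.20131, 2026.

\bibitem{Burchard}
H.~Burchard, E.~Deleersnijder and A.~Meister, A high-order conservative
Patankar-type discretisation for stiff systems of production--destruction
equations, \emph{Appl. Numer. Math.} 47 (2003), 1--30.

\bibitem{CohenDeVore}
A.~Cohen and R.~DeVore, Approximation of high-dimensional parametric PDEs,
\emph{Acta Numer.} 24 (2015), 1--159.

\bibitem{FoiasTemam}
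C.~Foias and R.~Temam, Some analytic and geometric properties of the solutions of
the evolution Navier--Stokes equations, \emph{J. Math. Pures Appl.} 58 (1979),
339--368.

\bibitem{Liu}
K.~Liu, Linearize or discretize first? Error estimates under mesh-uniform
regularity and exponential stability for the KdV equation with boundary
dissipation, arXiv:2610.39269, 2026.

\bibitem{Tao}
T.~Tao, \emph{Nonlinear Dispersive Equations: Local and Global Analysis}, CBMS
Regional Conference Series in Mathematics 106, American Mathematical Society,
2006.
\end{thebibliography}

\appendix
\section{Discrete bounds}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Equation \eqref{eq:step} is $(1+\tau d)y^+-\tau\mu L_hy^+=b$, with
$b\coloneqq y+\tau f$. Let $y^+$ be a real solution. At a node where $y^+$ is
largest, $(L_hy^+)_j\le0$, so $(1+\tau d_j)y_j^+\le b_j$. At a node where it is
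smallest, the inequality is reversed. Hence $0\le b\le c$ implies $0\le y^+\le c$.
The case $c=0$ shows that the real matrix of the system is invertible.

For \eqref{eq:energy}, put $\delta\coloneqq(y^+-y)/\tau$ and rewrite
\eqref{eq:step} as
\[
(1+\tau d)\delta-\mu L_hy^+=f-dy.
\]
Take the real part of the inner product with $2\tau\delta$. Since $d\ge0$,
\[
2\tau\normh\delta^2+2\mu\Re a_h(y^+,y^+-y)
\le2\tau\Re\ip{f-dy}\delta\le\tau\normh{f-dy}^2+\tau\normh\delta^2.
\]
Finally, $2\Re a_h(y^+,y^+-y)\ge|y^+|_{1,h}^2-|y|_{1,h}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}
\begin{proof}
Apply Lemma~\ref{lem:step} to the two lines of \eqref{eq:scheme} in turn. By
induction on $n$, the solution exists, is unique and nonnegative, and satisfies
\[
\normi{v_2^{n+1}}\le(1+\tau r)\normi{v_2^n},\qquad
\normi{v_1^{n+1}}\le\bigl(1+\tau\alpha\normi{v_2^{n+1}}\bigr)\normi{v_1^n}.
\]
Thus $v_2^n\le K_2\coloneqq Ve^{rT}$ and
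$v_1^n\le K_1\coloneqq Ve^{\alpha K_2T}$. Summing \eqref{eq:energy} over the prey
steps gives
\[
\normt{D_\tau v_2}^2\le\mu_2V^2+T(r+\beta K_1+qU_{\max})^2K_2^2.
\]
Each line of \eqref{eq:scheme} is a linear system whose coefficients are
polynomials in $u$ and in states already computed, and whose matrix is invertible
for $u\in\Uk$. Cramer's rule and induction give the last assertion.
\end{proof}

\section{Proofs of the derivative estimates}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:disc}}\label{app:disc}
\begin{proof}
Write $v\coloneqq v(0)$ and $w=w(z)\coloneqq v(z)-v$. We claim that, for a uniform
$\Gamma>0$,
\begin{equation}\label{eq:bootstrap}
\normi w\le1\quad\Longrightarrow\quad
\normi w+\normt{D_\tau w_2}\le\Gamma|z|,
\end{equation}
where $\normi w\coloneqq\infty$ at a pole. Below, $C$ denotes uniform constants.

Suppose that $\normi w\le1$, so that $\normi{v(z)}\le K+1$. Subtracting the
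schemes for $v(z)$ and $v$ gives $w^0=0$ and
\[
\left\{\begin{aligned}
D_\tau w_2^n-\mu_2L_hw_2^{n+1}+(\beta v_1^n+qu^n)\,w_2^{n+1}
&=rw_2^n-(\beta w_1^n+qza^n)\,v_2^{n+1}(z),\\
D_\tau w_1^n-\mu_1L_hw_1^{n+1}+m\,w_1^{n+1}
&=\alpha w_1^nv_2^{n+1}(z)+\alpha v_1^nw_2^{n+1}.
\end{aligned}\right.
\]
Both lines have the form \eqref{eq:step}, with $d$ real, nonnegative and uniformly
bounded. Set
\[
E_i^n\coloneqq\mu_i|w_i^n|_{1,h}^2+\tau\sum_{\ell<n}\normh{D_\tau w_i^\ell}^2,
\qquad E^n\coloneqq E_1^n+E_2^n.
\]
Since $w_i^n=\tau\sum_{\ell<n}D_\tau w_i^\ell$, Cauchy--Schwarz and
\eqref{eq:sobolev} give
\begin{equation}\label{eq:control}
\normh{w_i^n}^2\le\normi{w_i^n}^2\le(T+\mu_i^{-1})E_i^n.
\end{equation}
The left side of \eqref{eq:energy} for $w_i$ is exactly $E_i^{n+1}-E_i^n$. We
bound its right side by \eqref{eq:control} and the maximum-norm bounds on $u$, $v$
and $v(z)$:
\[
E_2^{n+1}-E_2^n\le C\tau\bigl(E^n+|z|^2\normh{a^n}^2\bigr),\qquad
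E_1^{n+1}-E_1^n\le C\tau\bigl(E_1^n+E_2^{n+1}\bigr).
\]
Insert the first inequality into the second, use $\tau\le T$, and add them:
\[
E^{n+1}\le(1+C\tau)E^n+C\tau|z|^2\normh{a^n}^2.
\]
As $E^0=0$ and $\normt a=1$, iteration gives $E^n\le Ce^{CT}|z|^2$ for all
$n\le N$. Together with \eqref{eq:control} and $\normt{D_\tau w_2}^2\le E^N$, this
proves \eqref{eq:bootstrap}.

Set $\rho\coloneqq1/(2\Gamma)$. The entries of $w(z)$ are rational, so
$z\mapsto\normi{w(z)}$ is continuous from $\Cx$ to $[0,\infty]$. It vanishes at
$0$, and by \eqref{eq:bootstrap} it takes no value in $(\frac12,1]$ on the disc
$|z|\le\rho$. The disc is connected, so $\normi{w(z)}\le\frac12$ throughout. In
particular it contains no pole. Now \eqref{eq:bootstrap} and
Lemma~\ref{lem:real} give both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:theorem}
\begin{proof}
By homogeneity, take $\normt a=1$. By \eqref{eq:defect}, the rational function
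\[
F(z)\coloneqq-\eta q\tau^2\sum_{n=0}^{N-1}\sum_{j=0}^M
\omega_j\,(u_j^n+za_j^n)\,D_\tau v_{2,j}^n(z)
\]
equals $\Def(u+za)$ for small real $z$. By Proposition~\ref{prop:disc} it is
holomorphic near $|z|\le\rho$. On that disc, Cauchy--Schwarz gives
\[
|F(z)|\le\eta q\tau\,\normt{u+za}\,\normt{D_\tau v_2(z)}\le\eta C_0\tau,
\qquad C_0\coloneqq q(U_{\max}\sqrt T+\rho)(K+1).
\]
Cauchy's estimate $|F^{(k)}(0)|\le k!\,\rho^{-k}\max_{|z|=\rho}|F(z)|$ now yields
\eqref{eq:all}.

The cases $k=0,1,2$ give \eqref{eq:C2}. For $k=2$ we use that $H_1(u)-H_0(u)$ is
self-adjoint for $\ipt\cdot\cdot$, so its norm is the supremum of
$|D^2\Def(u)[a,a]|$ over real unit directions.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}\label{app:convex}
\begin{proof}
Let $\normt a=1$. Extend $j_\zeta(u+za)-\frac\lambda2\normt{u+za}^2$ from real to
complex $z$ by writing \eqref{eq:cost} without complex conjugates. By
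Proposition~\ref{prop:disc}, this extension is holomorphic near $|z|\le\rho$ and
is bounded on that disc by
\[
B_0\coloneqq\tfrac12(\gamma_1+\gamma_2)\bigl((K+1)\sqrt T+V_d\bigr)^2
+\eta C_0\sqrt T.
\]
Cauchy's estimate gives $|D^2j_\zeta(u)[a,a]-\lambda|\le B\coloneqq2B_0/\rho^2$ at
every $u\in\Uk$. This proves strong convexity when $\lambda>B$. The box is compact
and convex, so the minimizer exists and is unique.
\end{proof}

\end{document}
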